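\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\one{\mathbf 1}
\def\tY{\widetilde Y}
\def\tL{\widetilde L}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\def\eps{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[The restless fractional order book]{The Scaling Limit of the Critical Restless Fractional Order Book Is a Finite Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mittag-Leffler queue, priority queue, order book, inverse stable subordinator, concave majorant, Wiener--Hopf factorisation}
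\subjclass[2020]{Primary 60K25, 60G52. Secondary 60G55, 60D05}

\begin{abstract}
Sell orders with i.i.d.\ prices arrive at the jumps of a fractional Poisson process, and the cheapest order is removed at each jump of an independent one. We give both processes the same index $\alpha\in(0,1)$ and ask for the shape of the book after a long time.

We prove that in the scaling limit, at any given time, the density of the book with respect to the price distribution is a random step function with finitely many steps. The probability of $n\ge1$ steps lies between $C^{-n}/n!$ and $C^n/n!$. We compute the joint law of the positions and heights of the steps, in Laplace transform, as an ordered product of explicit integral operators. This gives the limit law of the best ask and the limiting probability that the queue is empty.

Finally, label each price by the traffic load $x$ at or below it, and fix $x_0\ge0$ with $x_0+2\cos\pi\alpha>0$. Along the peaks of the limiting best ask above $x_0$, the empirical law of the set of step positions converges to that of a Poisson process on $(x_0,\infty)$ with intensity $dx/(x+2\cos\pi\alpha)$.
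\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and preliminaries}

A queue whose customers draw random priorities is a basic model of a list that is always worked from the top. It describes an inbox, and also one side of an order book. In the second reading the customers are offers to sell, or \emph{asks}, the priorities are prices, and a service is the purchase of the cheapest offer. If arrivals and services are Poisson, arrivals are faster and prices have no atoms, there is a deterministic critical price. Below it the book is cleared again and again, and above it asks pile up. Formentin and Swart \cite{FS} showed that just below this price the stationary book is described by the concave majorant of Brownian motion. By a theorem of Groeneboom \cite{Groeneboom}, the slopes of that majorant form a Poisson process of intensity $dx/x$.

Bursty traffic can be modelled by replacing the two Poisson processes with independent fractional Poisson processes, of indices $\alpha$ for arrivals and $\beta$ for services. This queue was introduced by Butt, Georgiou and Scalas \cite{BGS}. Ascione and Caputo \cite{AC} call it \emph{restless}, because the service process keeps running when nobody is waiting.

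Georgiou, Scalas and Vysotsky \cite{GSV} added priorities. In the critical case $\alpha=\beta$ they showed that the aggregated queue lengths converge, after scaling, to reflected differences of inverse stable subordinators. In their Section~5 they proposed the model with a continuum of classes as a one-sided auction, and proved that for $\alpha>\beta$ the best ask tends in probability to the lowest possible price.

These works identify the critical limit as a functional of two random clocks. To our knowledge, neither its law nor the way it varies with the price has been determined. We therefore ask: \emph{what does the book look like when $\alpha=\beta<1$?}

\subsection{Contributions and summary of results}
Our first result is that the limiting depth of the book is an increasing staircase with finitely many steps (Theorem~\ref{thm:stairs}). So a continuum of priorities merges into finitely many random bands, and inside a band a better price gives no advantage to leading order.

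Second, we find the law of the whole staircase (Theorem~\ref{thm:law}). In particular we obtain integral formulas for the limit law of the best ask, the emptiness probability, and the mean of the limiting queue length (Corollary~\ref{cor:ask}). The last two appear to be new even for the single-class queue of \cite{BGS,AC}.

Third, the law of the step positions becomes elementary when the limiting book is sampled at sufficiently high peaks of the best ask. They then form a Poisson process of intensity $dx/(x+2\cos\pi\alpha)$, where $x$ is the load at or below a given price (Theorem~\ref{thm:peaks}). As a consequence, a book with a large total load $\rho$ has about $\log\rho$ steps at a given time, with Gaussian fluctuations (Corollary~\ref{cor:clt}).

The steps correspond to the faces of the concave majorant of the planar curve traced by the two clocks. This way of reading a priority queue is taken from \cite{FS}. For a L\'evy process the faces are described by Pitman and Uribe Bravo \cite{PU}, but our curve does not have independent increments, and their theory does not apply to it. We show instead that every vertex comes from a pause in service that begins during a pause in arrivals, and we count chains of such vertices. The weight of one face is computed by Wiener--Hopf factorisation, in the form developed for completely monotone jumps by Rogers \cite{Rogers} and Kwa\'snicki \cite{Kw}.

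\textbf{Structure of the article.} The rest of this section defines the clocks and the model. Section~\ref{sec:results} states the results. Section~\ref{sec:clocks} proves identities for the pair of clocks, and Section~\ref{sec:book} applies them to the book. Section~\ref{sec:example} returns to finitely many classes. The classical theorems we use are stated in Appendix~\ref{app}.

\subsection{The two clocks}
Throughout, $\alpha\in(0,1)$ and $c_\alpha=\sin(\pi\alpha)/\pi$. Integrals without limits are over $(0,\infty)$. Let $L$ and $\tL$ be independent subordinators with Laplace exponent $p^\alpha$. Their L\'evy density and potential measure are
\begin{equation}\label{eq:nu}
\nu(t)=\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)}=c_\alpha\int \xi^\alpha e^{-\xi t}\,d\xi,
\qquad
\int\P(\tL(u)\in dw)\,du=\frac{w^{\alpha-1}}{\Gamma(\alpha)}\,dw .
\end{equation}
The \emph{arrival clock} is $Y(t)=\inf\{\ell:L(\ell)>t\}$, and the \emph{service clock} $\tY$ is defined from $\tL$ in the same way. Both are continuous and self-similar of index $\alpha$, and
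\begin{equation}\label{eq:Ylap}
\int e^{-pt}\,\E e^{-sY(t)}\,dt=\frac{p^{\alpha-1}}{s+p^\alpha}.
\end{equation}
If $\Pi$ and $\widetilde\Pi$ are unit Poisson processes, independent of each other and of the clocks, then
\[
N(t)=\Pi(\lambda^\alpha Y(t)),\qquad D(t)=\widetilde\Pi(\mu^\alpha\tY(t))
\]
are independent fractional Poisson processes of index $\alpha$ and scales $\lambda,\mu>0$; see \cite{MNV}.

\subsection{The queue with a continuum of classes}
The book starts empty. At each jump of $N$ an ask arrives. Its price is drawn independently from a distribution function $F$ on $(0,\infty)$. At each jump of $D$ one cheapest ask is removed, if there is any. Let $Q_t(z)$ be the number of asks of price at most $z\in(0,\infty]$ at time $t$. The \emph{best ask} $C_{\min}(t)$ is the lowest price present, and equals $\infty$ if the book is empty. If $N_z$ counts the arrivals of price at most $z$, then
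\begin{equation}\label{eq:Q}
Q_t(z)=\max_{s\le t}\big\{N_z(t)-N_z(s)-D(t)+D(s)\big\}.
\end{equation}

Put $\rho=(\lambda/\mu)^\alpha$, and call $x=\rho F(z)$ the \emph{load} at the price $z$. For all $x\ge0$ define
\begin{equation}\label{eq:q}
M_x(t)=\tY(t)-xY(t),\qquad I_x(t)=\max_{s\le t}M_x(s),\qquad q_t(x)=I_x(t)-M_x(t).
\end{equation}
Thus $t\mapsto q_t(x)$ is the Skorokhod reflection of $xY-\tY$. The function $q_t$ is convex and non-decreasing, and $q_t(0)=0$. We call it the \emph{limiting book}, and its derivative the \emph{depth}. An \emph{edge} is a point $x>0$ in no neighbourhood of which $q_t$ is affine. Let $\cE_t$ be the set of edges, and put
\[
\cN_t(x)=\#\big(\cE_t\cap(0,x]\big),\qquad a_t=\sup\{x\ge0:q_t(x)=0\}.
\]

\section{Results}\label{sec:results}

\subsection{The shape of the book}
We first record that $q_t$ and $a_t$ are the limits of the book and of the best ask. Part (1) below is a routine extension of the scaling limit in \cite[Section~2.2]{GSV}. Part (2) needs more, because $q_1(x)$ has an atom at zero.

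\begin{proposition}\label{prop:conv}
\begin{enumerate}
\item There are copies $Q^{(u)}$, $u>0$, of the queue such that a.s., for every $t_0$,
\[
\sup_{t\le t_0,\ z\le\infty}\big|(\mu u)^{-\alpha}Q^{(u)}_{ut}(z)-q_t(\rho F(z))\big|\to0,\qquad u\to\infty .
\]
\item If $z\le\infty$ and $F(z)>0$, then $\P(Q_u(z)=0)\to\P(a_1>\rho F(z))$ as $u\to\infty$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Finite staircase]\label{thm:stairs}
Fix $t>0$.
\begin{enumerate}
\item Almost surely,
\begin{equation}\label{eq:stairs}
q_t(x)=h_0x+\sum_{j\ge1}h_j(x-x_j)^+,\qquad x\ge0,
\end{equation}
where $h_0\ge0$, $h_j>0$ for $j\ge1$, $0<x_1<x_2<\cdots$, and each bounded interval contains finitely many $x_j$. A given point is a.s.\ not an edge.
\item For every $x>0$ there is a finite $C=C(\alpha,x)$ such that
\[
\frac{C^{-n}}{n!}\le\P(\cN_t(x)=n)\le\frac{C^n}{n!},\qquad n\ge1 .
\]
\end{enumerate}
\end{theorem}

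\begin{remark}
In the limit, arrivals raise the depth uniformly and services remove mass from the cheap end. Each alternation between the two clocks therefore creates a step. For $\alpha\ge1/2$ the mean number of alternations during $[1,e)$ is infinite, by \eqref{eq:mass} below. The theorem shows that very few of these steps survive until a given time.
\end{remark}

\subsection{The exact law at a given time}
For $z\ge0$ let
\[
\delta(z)=\frac1\pi\arg\big(z+e^{i\pi\alpha}\big)\in(0,\alpha].
\]
For $x,r>0$ and $s\ge0$ put
\[
\eta_{x,s}(r)=\delta\Big(\frac{s+x(1+r)^\alpha}{r^\alpha}\Big),\qquad
\hat\eta_{x,s}(r)=\delta\Big(\frac{s+(1+r)^\alpha}{x\,r^\alpha}\Big),
\]
and for $p\in\mathbb C\setminus(-\infty,0)$ define
\begin{align*}
\kappa_{x,s}(p)&=\exp\int\Big(\frac1r-\frac1{r+p}\Big)\eta_{x,s}(r)\,dr,\\
\hat\kappa_{x,s}(p)&=(s+x)\exp\int\Big(\frac1{r+1}-\frac1{r+p}\Big)\hat\eta_{x,s}(r)\,dr .
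\end{align*}
We omit the index $s$ when $s=0$. Let
\begin{align*}
G_{x,s}(\xi,y)&=-\frac{\partial}{\partial s}\,\frac1{(1+\xi+y)\,\kappa_{x,s}(1+\xi)\,\hat\kappa_{x,s}(1+y)},\\
\omega^\pm_x(r)&=\frac{\sin\pi\eta_x(r)}{\pi}\exp\Big(\pm\int\log|1-r/u|\,d\eta_x(u)\Big).
\end{align*}
The law of the book is built from one operator and two functions of $y>0$:
\begin{align*}
\cA_{x,s}f(y)&=c_\alpha^2\iint\frac{(\xi y')^\alpha\,G_{x,s}(\xi,y')}{1+\xi+y}\,f(y')\,dy'\,d\xi,\\
\phi_s(y)&=c_\alpha\int\frac{\xi^{\alpha-1}}{1+\xi+y}\Big(\frac1y+\frac{(1+\xi)^{\alpha-1}}{s+(1+\xi)^\alpha}\Big)d\xi,\\
v_x(y)&=\omega_x^+(y)\int\omega_x^-(r)\,\frac{(1+y)^{-\alpha}-(1+r)^{-\alpha}}{r-y}\,dr .
\end{align*}
Note that $\phi_0(y)=1/y$, and that $\phi_s(y)$ decreases to $(1+y)^{\alpha-1}/y$ as $s\to\infty$.

\begin{theorem}[Joint law of the steps]\label{thm:law}
Let $T$ be an independent exponential time of mean $1$, and let $x_j,h_j$ be given by \eqref{eq:stairs} for $q_T$. For $x>0$, $n\ge0$ and $s_0,\dots,s_n\ge0$, on the set $0<z_1<\dots<z_n<x$,
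\begin{multline}\label{eq:law}
\E\Big[e^{-\sum_{j=0}^ns_jh_j};\ \cN_T(x)=n,\ x_1\in dz_1,\dots,x_n\in dz_n\Big]\\
=\Big(\int v_x(y)\,\big(\cA_{z_n,s_n}\cdots\cA_{z_1,s_1}\phi_{s_0}\big)(y)\,dy\Big)dz_1\cdots dz_n .
\end{multline}
\end{theorem}

Since $q_t$ is distributed as $t^\alpha q_1$, the edges have the same law at $T$ as at any fixed time. Replacing each $s_j$ by $s_j\theta^{-\alpha}$ gives the formula for an exponential time of rate $\theta$. So \eqref{eq:law} determines the law of the function $q_t$.

\begin{corollary}[Best ask and queue length]\label{cor:ask}
We have $\P(a_1=0)=1/2$, and for $x,t>0$,
\begin{align}
\pi_0(x):=\P(a_1>x)&=\int v_x(y)\,(1+y)^{\alpha-1}\,\frac{dy}y,\label{eq:pi0}\\
\pi_1(x):=\P(\cN_1(x)=0)&=\int\frac{\omega^-_x(r)}{r(1+r)^\alpha}\,dr,\label{eq:pi1}\\
\E q_t(x)&=\frac{t^\alpha}{\Gamma(1+\alpha)}\big(x-1+\pi_1(x)\big).\label{eq:mean}
\end{align}
As $t\to\infty$, $\P(C_{\min}(t)>z)\to\pi_0(\rho F(z))$ for every finite $z$ with $F(z)>0$, and the probability that the queue is empty tends to $\pi_0(\rho)$.
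\end{corollary}

\subsection{The book at price peaks}
A \emph{peak} is the right endpoint $b$ of a maximal interval on which $Y$ is constant, provided that $\tY$ is not constant on that interval. The limiting best ask is non-decreasing on such an interval and falls to $0$ just after $b$. We call $a_b$ the \emph{level} of the peak.

\begin{theorem}[Poisson edges]\label{thm:peaks}
Let $x_0\ge0$ and $x_0+2\cos\pi\alpha>0$. Almost surely, the peaks after time $1$ whose level exceeds $x_0$ form a sequence $b_1<b_2<\cdots$ tending to infinity. For every bounded measurable function $\psi$ of a locally finite set,
\[
\frac1n\sum_{k=1}^n\psi(\cE_{b_k})\to\E\psi(\Xi)\quad\text{a.s.},
\]
where $\Xi$ is a Poisson process on $(x_0,\infty)$ with intensity $dx/(x+2\cos\pi\alpha)$.
\end{theorem}

\begin{remark}
The theorem is a statement about the limiting book. For $\alpha<1/2$ one may take $x_0=0$, and then all peaks are counted. When the condition on $x_0$ fails, the mean number of peaks above $x_0$ during $[1,e)$ is infinite. The condition is equivalent to $\alpha+\delta(x_0)<1$, which has the form of the transience criteria for oscillating random walks in \cite{Kemperman,RF,MPW}.
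\end{remark}

\begin{corollary}\label{cor:clt}
For every $\alpha\in(0,1)$ and $t>0$, as $x\to\infty$, we have $\cN_t(x)/\log x\to1$ a.s., and $(\cN_t(x)-\log x)/\sqrt{\log x}$ converges in law to a standard normal variable.
\end{corollary}

\section{Proofs for the pair of clocks}\label{sec:clocks}

\subsection{Gaps}
An \emph{arrival gap} is a non-empty interval $(L(\ell-),L(\ell))$. \emph{Service gaps} are defined from $\tL$ in the same way. Let $\cS$ be the set of left endpoints of service gaps, and let $\Delta(g)$ be the length of the gap that starts at $g\in\cS$. Let $O(t)=L(Y(t))-t$ be the time left in the current arrival gap.

\begin{lemma}\label{lem:gaps}
\begin{enumerate}
\item Almost surely, every endpoint of a gap of one clock lies inside a gap of the other, and the measures $dY$ and $d\tY$ are mutually singular.
\item For each $x>0$, a.s.\ $M_x$ is injective on $\cS$.
\item The set $\cS$ can be enumerated so that each of its points $g$ has the following property. Given the clocks up to $g$ and $(O(g),\Delta(g))=(o,\Delta)$, their increments after $g$ are distributed as $\big(Y((t-o)^+),\tY((t-\Delta)^+)\big)_{t\ge0}$.
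\end{enumerate}
\end{lemma}

\begin{proof}
A fixed positive time a.s.\ lies in a gap of each clock. Conditioning on the other clock gives (1). For $g<g'$ in $\cS$ we have $\tY(g')>\tY(g)$. Given $\tL$, the variable $Y(g')-Y(g)$ has no atoms in $(0,\infty)$, by the strong Markov property of $L$ and because $Y(t)$ has a density. This gives (2). For (3), write $g=\tL(k-)$, where $k$ runs through a sequence of stopping times that exhausts the jumps of $\tL$. Given $\tL$, the variable $Y(g)$ is a stopping time of $L$. Apply the strong Markov property to $L$ at $Y(g)$, and then to $\tL$ at $k$.
\end{proof}

\subsection{The Wiener--Hopf factors}

\begin{lemma}\label{lem:factors}
\begin{enumerate}
\item $\kappa_{x,s}(p)\hat\kappa_{x,s}(1-p)=s+p^\alpha+x(1-p)^\alpha$ for $0\le\operatorname{Re}p\le1$.
\item There is $C=C(\alpha)$ such that for all $x,\xi,y>0$, with $p=1+\xi$ and $\hat p=1+y$,
\[
\kappa_x(p)\ge C^{-1}p^{\delta(x)},\qquad
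0<G_x(\xi,y)\le C\,\frac{p^{-\alpha}+\hat p^{-\alpha}}{(p+\hat p)\,p^{\delta(x)}\,\hat p^{\alpha-\delta(x)}}.
\]
Moreover, $G_x(\xi,y)$ is continuous in $(x,\xi,y)$.
\item $0\le-\partial_x\log\kappa_x(p)\le C\log(1+p)$, uniformly for $p\ge1$ and $x$ in a compact subset of $(0,\infty)$.
\item For $p\ge0$,
\[
\frac1{\kappa_x(p)}=\int\frac{\omega_x^-(r)}{r+p}\,dr,\qquad
\kappa_x(p)=1+\int\frac{p\,\omega_x^+(y)}{y(y+p)}\,dy .
\]
In particular, $\int\omega^-_x(r)\,dr/r=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Call the right-hand side $\Psi(p)$. For $\operatorname{Im}p>0$ its terms lie in a sector of opening less than $\pi\alpha$ that contains the positive axis. So $\arg\Psi$ is a bounded harmonic function in the upper half-plane. Its boundary values are $\pi\eta_{x,s}(r)$ at $-r$, zero on $(0,1)$, and $-\pi\hat\eta_{x,s}(r)$ at $1+r$. The Poisson integral of these values is $\operatorname{Im}(\log\kappa_{x,s}(p)+\log\hat\kappa_{x,s}(1-p))$. Hence the two sides differ by a constant factor, and they agree at $p=0$.

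(2) We have $\delta(1/z)=\alpha-\delta(z)$ and
\begin{equation}\label{eq:dprime}
0<-\delta'(z)=\frac{c_\alpha}{1+2z\cos\pi\alpha+z^2}\le\frac C{(1+z)^2}.
\end{equation}
As $z\delta'(z)$ is bounded, $|\eta_x(r)-\delta(x)|$ and $|\hat\eta_x(r)-\delta(1/x)|$ are at most $C\log(1+1/r)$. Therefore, uniformly in $x>0$ and $p\ge1$,
\begin{equation}\label{eq:growth}
\log\frac{\kappa_x(p)}{\kappa_x(1/2)}=\delta(x)\log p+O(1),\qquad
\log\frac{\hat\kappa_x(p)}{\hat\kappa_x(1/2)}=(\alpha-\delta(x))\log p+O(1).
\end{equation}
Here $\kappa_x(1/2)\ge1$, and $\kappa_x(1/2)\hat\kappa_x(1/2)\ge2^{-\alpha}$ by (1).

By \eqref{eq:dprime}, $-\partial_s\eta_{x,s}(r)$ and $-\partial_s\hat\eta_{x,s}(r)$ are positive and at most $Cr^{-\alpha}$. The first is also at most $Cx^{-2}r^\alpha$. So we may differentiate under the integrals, which gives
\[
\partial_s\log\big(\kappa_{x,s}(p)\hat\kappa_{x,s}(\hat p)\big)
=c(x,s)+\int\frac{|\partial_s\eta_{x,s}(r)|}{r+p}\,dr+\int\frac{|\partial_s\hat\eta_{x,s}(r)|}{r+\hat p}\,dr
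\]
for all $p,\hat p$ with positive real part. Take $p=1-\hat p=1/2+it$ and let $t\to\infty$. The left-hand side is $1/\Psi(p)\to0$, so $c(x,s)=0$. For $p,\hat p\ge1$ the derivative is thus positive, continuous and at most $C(p^{-\alpha}+\hat p^{-\alpha})$. Together with \eqref{eq:growth} this proves (2).

(3) By \eqref{eq:dprime}, $0\le-\partial_x\eta_x(r)\le C\min(1,r^\alpha)$ for such $x$. Integrate this bound.

(4) Apply Theorem~\ref{A:cbf}. Both constants there vanish, by \eqref{eq:growth}. Integration by parts gives $\log\kappa_x(p)=\int\log(1+p/u)\,d\eta_x(u)$. As $\eta_x$ is smooth, $\kappa_x$ extends continuously and without zeros to the negative axis from above, and $\pm\pi^{-1}\operatorname{Im}\big(\kappa_x(-r+i0)^{\pm1}\big)=\omega_x^\pm(r)$.
\end{proof}

\subsection{One busy period}
For $w>0$, let $\P_w$ refer to the system whose service clock is delayed by $w$. Its clocks are $Y(t)$ and $\tY((t-w)^+)$. Fix $x>0$ and put
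\[
X(\ell)=\tL(x\ell)-L(\ell),\qquad Z_x=w+X,\qquad \tau_x=\inf\{\ell:Z_x(\ell)<0\}.
\]
Let $B=\inf\{t:M_x(t)>0\}$. Since $\tY(t)\le k$ is equivalent to $t\le\tL(k)$, under $\P_w$ we have
\begin{equation}\label{eq:equiv}
M_x(t)\le0\iff t\le w+\tL(x\ell),\qquad\text{for }t\in[L(\ell-),L(\ell)].
\end{equation}
So $M_x\le0$ on the whole of this interval if and only if $Z_x(\ell)\ge0$. Theorem~\ref{A:stable} applies to $X$ with $\delta=\delta(x)$. It follows that
\begin{equation}\label{eq:B}
B=w+\tL(x\tau_x),\qquad O(B)=-Z_x(\tau_x)=w\Theta,
\end{equation}
where the law of $\Theta$ is given in that theorem and does not depend on $w$.

\begin{lemma}\label{lem:busy}
For $p,s\ge0$ and $\xi,y>0$,
\begin{gather}
\E_w e^{-B-pO(B)}=\kappa_x(p)\int\frac{\omega^-_x(r)}{r+p}\,e^{-(1+r)w}\,dr,\label{eq:passage}\\
\iint h\,e^{-\xi w-sh}\,\E_w\big[e^{-w-\tL(xh)-yZ_x(h)};\tau_x>h\big]\,dh\,dw=G_{x,s}(\xi,y).\label{eq:green}
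\end{gather}
\end{lemma}

\begin{proof}
Define $\P^*$ by the density martingale $\exp(x\ell-\tL(x\ell))$. Let $\zeta$ be an independent exponential time of rate $s+x$, and put $\underline X=\inf_{\ell\le\zeta}X(\ell)$. Under $\P^*$ the process $X$ is L\'evy, and for imaginary $p$,
\[
\E^*e^{pX(\zeta)}=\frac{s+x}{s+p^\alpha+x(1-p)^\alpha}=\frac1{\kappa_{x,s}(p)}\cdot\frac{s+x}{\hat\kappa_{x,s}(1-p)}.
\]
The two factors are transforms of driftless infinitely divisible laws on the negative and the positive half-line. Their L\'evy densities are $\int e^{-r|t|}\eta_{x,s}(r)\,dr$ and $\int e^{-(1+r)t}\hat\eta_{x,s}(r)\,dr$. By Theorem~\ref{A:wh}, they are the transforms of the independent variables $\underline X$ and $X(\zeta)-\underline X$.

Without the factor $h$, the left-hand side of \eqref{eq:green} therefore equals
\[
\frac1{s+x}\,\E^*\!\int_{-\underline X}^\infty e^{-(1+\xi+y)w-yX(\zeta)}\,dw
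=\frac1{(1+\xi+y)\,\kappa_{x,s}(1+\xi)\,\hat\kappa_{x,s}(1+y)}.
\]
Differentiation in $s$ gives \eqref{eq:green}. At $s=0$ it is justified by monotone convergence.

Now let $s=0$. The strong Markov property at $\tau_x$ and \eqref{eq:B} give
\[
\kappa_x(p)\,\E^*\big[e^{p\underline X};\underline X<-w\big]=\E^*\big[e^{pX(\tau_x)};\tau_x<\zeta\big]=e^{w-pw}\,\E_we^{-B-pO(B)}.
\]
By Lemma~\ref{lem:factors}(4), $-\underline X$ has density $t\mapsto\int e^{-rt}\omega_x^-(r)\,dr$. This gives \eqref{eq:passage}.
\end{proof}

\subsection{Service gaps that start from an empty book}
Let $B_u=\inf\{t:M_x(t)>u\}$ for $u>0$. Given $\tL(u)=w$, the pair $(B_u,O(B_u))$ has the law of $(B,O(B))$ under $\P_w$. Define
\[
V_x(do)=\int\E\big[e^{-B_u};O(B_u)\in do\big]\,du,\qquad \widehat V_x(p)=\int e^{-po}\,V_x(do).
\]

\begin{lemma}\label{lem:empty}
For every measurable $H\ge0$,
\begin{equation}\label{eq:comp}
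\E\sum_{g\in\cS:\ q_g(x)=0}H\big(g,O(g),\Delta(g)\big)=\iint\E H\big(B_u,O(B_u),\Delta\big)\,\nu(\Delta)\,d\Delta\,du .
\end{equation}
For $p\ge0$,
\begin{equation}\label{eq:V}
\widehat V_x(p)=\kappa_x(p)\int\frac{\omega_x^-(r)\,dr}{(r+p)(1+r)^\alpha}=\int\frac{v_x(y)}{y+p}\,dy .
\end{equation}
If $0<\eps<\min(\delta(x),1-\alpha)$ and $p>0$, then
\begin{equation}\label{eq:Vbound}
\widehat V_x(p)\le\frac{p^{\delta(x)-\alpha-\eps}}{\sin\pi(\alpha+\eps)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\{t:q_t(x)=0\}$. Condition on $L$ and apply the compensation formula to the jumps of $\tL$. The left-hand side of \eqref{eq:comp} becomes
\[
\E\int_A\int H(t,O(t),\Delta)\,\nu(\Delta)\,d\Delta\,d\tY(t).
\]
The function $t\mapsto q_t(x)$ is continuous and of locally bounded variation, so its Stieltjes measure vanishes on the level set $A$. Also, $dI_x$ is carried by $A$. Hence $dI_x=\one_A\,d\tY-x\one_A\,dY$. The two terms are mutually singular and $dI_x\ge0$, so $dI_x=\one_A\,d\tY$. The substitution $t=B_u$ gives \eqref{eq:comp}.

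The first equality in \eqref{eq:V} follows by integrating \eqref{eq:passage} against $w^{\alpha-1}dw/\Gamma(\alpha)$. For the second, Lemma~\ref{lem:factors}(4) shows that the Laplace transform of $w\mapsto e^w\,\E_we^{-B-pO(B)}$ at $p'$ is
\[
\kappa_x(p)\int\frac{\omega_x^-(r)\,dr}{(r+p)(r+p')}
=\frac{\kappa_x(p')-\kappa_x(p)}{(p'-p)\kappa_x(p')}
=\iint\frac{\omega_x^+(y)\,\omega_x^-(r)\,dy\,dr}{(y+p)(y+p')(r+p')}.
\]
Here $1/((y+p')(r+p'))$ is the transform of $(e^{-yw}-e^{-rw})/(r-y)$. Invert, and integrate against $e^{-w}w^{\alpha-1}dw/\Gamma(\alpha)$.

Finally, $B_u\ge\tL(u)$ and $O(B_u)=\tL(u)\Theta$, with $\Theta$ independent of $\tL(u)$. Put $\theta=\alpha-\delta(x)+\eps\in(0,\alpha)$. Then $\widehat V_x(p)\le\E(1+p\Theta)^{-\alpha}\le p^{-\theta}\,\E\Theta^{-\theta}$, and Theorem~\ref{A:stable} gives \eqref{eq:Vbound}.
\end{proof}

\section{Proofs for the book}\label{sec:book}

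\subsection{Finitely many steps}
Let $T$ be as in Theorem~\ref{thm:law}. The maximum of $M_x$ could conceivably be attained only where gaps of both clocks accumulate. The next lemma excludes this by computing a total mass.

\begin{lemma}\label{lem:vertex}
For each $x>0$ there is a.s.\ exactly one point $\gamma(x)\in\cS\cap[0,T)$ at which $M_x$ attains its maximum over $[0,T]$. For $x\le x'$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:lip}
\P\big(\gamma(x)\ne\gamma(x')\big)\le C(x'-x).
\end{equation}
\end{lemma}

\begin{proof}
For $x\le x'$ let $J(x,x')$ be the number of $g\in\cS\cap[0,T)$ that maximise both $M_x$ and $M_{x'}$ over $[0,T]$. Since $Y$ is non-decreasing, this property is equivalent to
\[
q_g(x')=0\qquad\text{and}\qquad M_x\le M_x(g)\ \text{ on }[g,T].
\]
Let $(o,\Delta)=(O(g),\Delta(g))$ and $w=\Delta-o$. If $\Delta<o$, the second condition says that $T\le g+\Delta$. If $\Delta>o$, it says that $T\le g+o+B$, where $B$ has its law under $\P_w$ by Lemma~\ref{lem:gaps}(3). So the conditional probability that $T>g$ and the second condition holds is
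\[
e^{-g}\Big(1-e^{-\Delta}+\one_{\{\Delta>o\}}\,e^{-o}\big(e^{-w}-\E_we^{-B}\big)\Big).
\]
We have $\int(1-e^{-\Delta})\nu(\Delta)\,d\Delta=1$. By \eqref{eq:passage} and Lemma~\ref{lem:factors}(4),
\[
\int e^{-\xi w}\big(e^{-w}-\E_we^{-B}\big)dw
=\int\frac{\omega_x^-(r)}r\Big(\frac1{1+\xi}-\frac1{1+\xi+r}\Big)dr=\frac1{(1+\xi)\kappa_x(1+\xi)}.
\]
Apply \eqref{eq:comp} at the load $x'$, and expand $\nu(o+w)$ by \eqref{eq:nu}. We obtain
\begin{equation}\label{eq:EJ}
\E J(x,x')=\widehat V_{x'}(0)+c_\alpha\int\frac{\xi^\alpha\,\widehat V_{x'}(1+\xi)}{(1+\xi)\,\kappa_x(1+\xi)}\,d\xi .
\end{equation}

For $x'=x$ the factor $\kappa_x$ cancels, by \eqref{eq:V}. Since
\[
c_\alpha\int\frac{\xi^\alpha\,d\xi}{(1+\xi)(1+r+\xi)}=\frac{(1+r)^\alpha-1}r,
\]
we find
\[
\E J(x,x)=\int\frac{\omega_x^-(r)}{r(1+r)^\alpha}\big(1+(1+r)^\alpha-1\big)\,dr=1 .
\]
By Lemma~\ref{lem:gaps}(2), $J(x,x)\le1$. Hence $J(x,x)=1$ a.s., which is the first claim.

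It follows that $\P(\gamma(x)\ne\gamma(x'))=\E J(x',x')-\E J(x,x')$. By Lemma~\ref{lem:factors}(2) and (3), for $p\ge1$,
\[
0\le\frac1{\kappa_{x'}(p)}-\frac1{\kappa_x(p)}\le C(x'-x)\,p^{-\delta(x')}\log(1+p).
\]
One value of $\eps$ is admissible in \eqref{eq:Vbound} on the whole compact set. So \eqref{eq:EJ} bounds the probability by $C(x'-x)\int_1^\infty p^{-1-\eps}\log(1+p)\,dp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}(1)]
By scaling it is enough to treat $q_T$. If $\gamma(x)=\gamma(x')=g$, then $z\mapsto M_z(g)-M_z(T)$ is an affine minorant of the convex function $q_T$ that touches it at $x$ and $x'$. So $q_T$ is affine on $[x,x']$. In particular, \eqref{eq:lip} shows that a given point is a.s.\ not an edge.

Divide a compact interval in $(0,\infty)$ into $2^m$ equal parts. By \eqref{eq:lip}, the expected number of parts that contain an edge is bounded in $m$. By Fatou's lemma the interval contains finitely many edges.

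It remains to exclude accumulation at $0$. Let $g_0$ be the left endpoint of the service gap containing $T$. It lies in an arrival gap, whose left endpoint $g'$ satisfies $\tY(g')<\tY(g_0)$. Whenever $xY(g_0)\le\tY(g_0)-\tY(g')$, the point $g_0$ maximises $M_x$ over $[0,T]$. So $q_T$ is linear near $0$, with slope
\begin{equation}\label{eq:h0}
h_0=Y(T)-Y(g_0).
\end{equation}
This proves \eqref{eq:stairs}.
\end{proof}

By scaling, the existence of $\gamma(x)$ also holds with a fixed time in place of $T$. By Fubini's theorem, these conclusions a.s.\ hold at Lebesgue-almost every time.

\subsection{The exact law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: chains.} For points $g_n<\dots<g_0$ of $\cS$, put
\[
h_0=Y(T)-Y(g_0),\qquad h_j=Y(g_{j-1})-Y(g_j),\qquad z_j=\frac{\tY(g_{j-1})-\tY(g_j)}{h_j}\quad(j\ge1).
\]
Call these points a \emph{chain} if
\begin{enumerate}
\item[(a)] $T$ lies in the service gap that starts at $g_0$;
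\item[(b)] $h_j>0$ and $M_{z_j}\le M_{z_j}(g_j)$ on $[g_j,g_{j-1}]$, for $1\le j\le n$;
\item[(c)] $q_{g_n}(x)=0$;
\item[(d)] $z_1<\dots<z_n<x$.
\end{enumerate}
Condition (b) says that the curve $(Y,\tY)$ stays below its chord on $[g_j,g_{j-1}]$. So for a chain and any $z\le x$, the maximum of $M_z$ over $[0,T]$ is attained at one of the $g_j$. With (d) this gives $q_T(z)=h_0z+\sum_{j=1}^nh_j(z-z_j)^+$ on $[0,x]$. Hence $q_T$ determines $n$ and the values $\tY(g_j)$, and there is at most one chain.

A chain exists a.s. Indeed, let $x_1<\dots<x_n$ be the edges in $(0,x)$. They cut $(0,x)$ into $n+1$ open intervals. Choose a rational number in each, from left to right, and let $g_0,\dots,g_n$ be the values of $\gamma$ at these rationals. The affine function $z\mapsto M_z(g_j)-M_z(T)$ coincides with $q_T$ on the closure of the corresponding interval. The slopes increase, so $Y(g_n)<\dots<Y(g_0)$. Both $g_j$ and $g_{j-1}$ maximise $M_{x_j}$, which gives $z_j=x_j$, (b) and (d). The values $z=0$ and $z=x$ give (a) and (c).

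Fix intervals $U_1<\dots<U_n$ in $(0,x)$. By the above, the left-hand side of \eqref{eq:law}, integrated over $U_1\times\dots\times U_n$, is the expected sum of $\exp(-\sum_js_jh_j)$ over all $g_n<\dots<g_0$ that satisfy (a), (b), (c) and $z_j\in U_j$. Such boxes determine the measure, so it suffices to compute this sum.

\emph{Step 2: recursion.} Suppose that $g_j$ is given, with $(O(g_j),\Delta(g_j))=(o,\Delta)$. Sum $\exp(-\sum_{i\le j}s_ih_i)$ over the admissible choices of $g_{j-1},\dots,g_0$. By Lemma~\ref{lem:gaps}(3), the conditional expectation of this sum has the form $e^{-g_j}H_j(o,\Delta)$. Put
\[
f_j(y)=\iint e^{-yo}H_j(o,\Delta)\,\nu(\Delta)\,d\Delta\,do .
\]
By \eqref{eq:V}, $V_x$ has density $o\mapsto\int e^{-yo}v_x(y)\,dy$. So by \eqref{eq:comp} the required expectation is $\int v_x(y)f_n(y)\,dy$. We will show that
\begin{equation}\label{eq:rec}
f_0=\phi_{s_0},\qquad f_j=\int_{U_j}\cA_{z,s_j}f_{j-1}\,dz\quad(j\ge1).
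\end{equation}

First, $H_0(o,\Delta)=\int_0^\Delta e^{-t}\,\E e^{-s_0Y((t-o)^+)}dt$. As $\int_t^\infty\nu=c_\alpha\int\xi^{\alpha-1}e^{-\xi t}d\xi$,
\[
f_0(y)=c_\alpha\int\xi^{\alpha-1}\iint e^{-yo-(1+\xi)t}\,\E e^{-s_0Y((t-o)^+)}\,dt\,do\,d\xi .
\]
By \eqref{eq:Ylap}, the regions $t<o$ and $t>o$ give the two terms of $\phi_{s_0}$.

\emph{Step 3: one face.} Let $j\ge1$. If $\Delta<o$, service resumes before arrivals do, and (b) fails. Hence $H_j(o,\Delta)=\one_{\{\Delta>o\}}e^{-o}R(\Delta-o)$, where
\[
R(w)=\E_w\sum_g e^{-g-s_jY(g)}H_{j-1}\big(O(g),\Delta(g)\big).
\]
The sum is over the starts $g>w$ of service gaps such that the chord on $[0,g]$ has its slope in $U_j$ and the curve stays below it.

Each such $g$ corresponds to exactly one pair consisting of a jump time $k$ of $\tL$ and a jump time $h$ of $L$ with $L(h-)<g=w+\tL(k-)<L(h)$. The slope is $z=k/h$, and the jump of $L$ has size $Z_z(h-)+O(g)$. By \eqref{eq:equiv}, the curve stays below the chord if and only if $Z_z\ge0$ on $[0,h)$. Apply the Mecke formula (Theorem~\ref{A:poisson}) to the jumps of $L$ and to those of $\tL$, and substitute $dk=h\,dz$. This gives
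\[
R(w)=\int_{U_j}\!\int h\,e^{-s_jh}\,\E_w\big[e^{-w-\tL(zh)}\,W(Z_z(h));\ \tau_z>h\big]\,dh\,dz,
\]
where, by \eqref{eq:nu},
\[
W(t)=\iint\nu(t+o)\,H_{j-1}(o,\Delta)\,\nu(\Delta)\,d\Delta\,do=c_\alpha\int y^\alpha e^{-yt}f_{j-1}(y)\,dy .
\]
Now \eqref{eq:green} yields
\[
\widehat R(\xi):=\int e^{-\xi w}R(w)\,dw=c_\alpha\int_{U_j}\!\int G_{z,s_j}(\xi,y)\,y^\alpha f_{j-1}(y)\,dy\,dz .
\]
Using \eqref{eq:nu} once more,
\[
f_j(y)=\iint e^{-(1+y)o}\,\nu(o+w)R(w)\,dw\,do=c_\alpha\int\frac{\xi^\alpha\widehat R(\xi)}{1+\xi+y}\,d\xi .
\]
This proves \eqref{eq:rec}. All integrands are non-negative, which justifies the changes in the order of integration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}(2)]
Take all $s_j=0$ in \eqref{eq:law}. For the lower bound, restrict every $z_j$ to $[x/2,x]$ and all other variables to $[1,2]$. The kernels are bounded below there by Lemma~\ref{lem:factors}(2), and $v_x>0$. The ordered points $z_j$ fill a set of volume $(x/2)^n/n!$.

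For the upper bound, fix $\eps>0$ with $2\eps<\min(\delta(x),1-\alpha)$. For $0<z\le x$ put
\[
\sigma(z)=1-\alpha+\delta(z)-\eps\in(1-\alpha,1-\eps],\qquad \chi_z(y)=y^{-1}(1+y)^{1-\sigma(z)}.
\]
Write $p=1+\xi$, $\hat p=1+y$, $\delta=\delta(z)$ and $\sigma=\sigma(z)$. Lemma~\ref{lem:factors}(2) gives
\[
(\xi y)^\alpha G_z(\xi,y)\chi_z(y)\le C\,\frac{(\hat p/p)^{\delta}+(p/\hat p)^{\alpha-\delta}}{p+\hat p}\;\hat p^{-\sigma}\,(y/\hat p)^{\alpha-1}.
\]
The last factor is bounded for $y\ge1$. It is integrable on $(0,1)$, where the other factors vary by a bounded ratio. So we may drop it when integrating in $y$, at the cost of a constant. With $\hat p=pu$, the integral in $y$ is at most
\[
Cp^{-\sigma}\int\frac{u^{\alpha+\eps-1}+u^{\eps-1}}{1+u}\,du\le C'\xi^{-\sigma}.
\]
Also,
\begin{equation}\label{eq:beta}
\int\frac{\xi^{-\sigma}\,d\xi}{1+\xi+y}=\frac\pi{\sin\pi\sigma}\,(1+y)^{-\sigma}.
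\end{equation}
Hence $\cA_z\chi_z(y)\le C(1+y)^{-\sigma(z)}$, uniformly in $z\in(0,x]$.

Since $\sigma$ is decreasing, $(1+y)^{-\sigma(z)}\le\chi_{z'}(y)$ for $z\le z'\le x$. Moreover $\phi_0\le\chi_z$ for all $z$. By induction, for $z_1<\dots<z_n<x$,
\[
\cA_{z_n}\cdots\cA_{z_1}\phi_0(y)\le C^n(1+y)^{-\sigma(x)}.
\]
By \eqref{eq:beta} and \eqref{eq:V}, $\int v_x(y)(1+y)^{-\sigma(x)}dy$ is a constant times $\int\xi^{-\sigma(x)}\widehat V_x(1+\xi)\,d\xi$. This is finite, since \eqref{eq:Vbound} with $2\eps$ shows that the integrand is $O(\xi^{-1-\eps})$ at infinity. The simplex has volume $x^n/n!$, which completes the proof.
\end{proof}

\subsection{Convergence and the best ask}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Drive $Q^{(u)}$ by the processes $N(ut)=\Pi((\lambda u)^\alpha Y(t))$ and $D(ut)=\widetilde\Pi((\mu u)^\alpha\tY(t))$, with the same sequence of prices for all $u$. By self-similarity each $Q^{(u)}$ is a copy of the queue. By the strong law and the Glivenko--Cantelli theorem, a.s.
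\begin{equation}\label{eq:unif}
(\mu u)^{-\alpha}N_z(ut)\to\rho F(z)Y(t),\qquad(\mu u)^{-\alpha}D(ut)\to\tY(t),
\end{equation}
uniformly in $z$ and in $t\le t_0$. Now (1) follows from \eqref{eq:Q} and \eqref{eq:q}.

For (2), put $x=\rho F(z)$. If $a_1$ is positive then it is an edge, so $\P(a_1=x)=0$. On $\{a_1<x\}$ we have $q_1(x)>0$, so $Q^{(u)}_u(z)>0$ for large $u$.

On $\{a_1>x\}$ choose $x'\in(x,a_1)$. Then $x'(Y(1)-Y(s))\le\tY(1)-\tY(s)$ for all $s\le1$. Let $g'$ be the left endpoint of the arrival gap containing $1$. It lies inside a service gap, so taking $s$ slightly less than $g'$ shows that $\tY(1)>\tY(g')$. For all $s\le g'$,
\[
x\big(Y(1)-Y(s)\big)-\big(\tY(1)-\tY(s)\big)\le-(1-x/x')\big(\tY(1)-\tY(g')\big)<0 .
\]
By \eqref{eq:unif}, for large $u$ the net input over $(us,u]$ is negative for all $s\le g'$. There are no arrivals in $(ug',u]$. Hence $Q_u^{(u)}(z)=0$ by \eqref{eq:Q}.
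\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ask}]
We have $a_T=0$ if and only if $h_0>0$. By \eqref{eq:h0}, this means that the arrival gap containing $T$ starts after the service gap containing $T$. By symmetry and Lemma~\ref{lem:gaps}(1), this has probability $1/2$.

Up to a null set, $\{a_T>x\}=\{\cN_T(x)=0,\ h_0=0\}$. Take $n=0$ in \eqref{eq:law}. Letting $s_0\to\infty$ gives \eqref{eq:pi0}. Taking $s_0=0$ gives $\pi_1(x)=\widehat V_x(0)$, which is \eqref{eq:pi1}. Next, $\widehat V_x(0)=\int\P(B_u<T)\,du=\E I_x(T)$ and $\E Y(T)=1$. So $\E q_T(x)=\pi_1(x)-1+x$, and \eqref{eq:mean} follows from $\E T^\alpha=\Gamma(1+\alpha)$. The last claims are Proposition~\ref{prop:conv}(2).
\end{proof}

\subsection{Peaks}

\begin{proof}[Proof of Theorem~\ref{thm:peaks}]
By Lemma~\ref{lem:gaps}(1), the peaks are exactly the times $b=g+O(g)$ with $g\in\cS$ and $\Delta(g)>O(g)$. Write $g_b$ for this $g$, and put $w_b=\Delta(g_b)-O(g_b)$. Both clocks are constant on $[g_b,b]$, which has positive length. So what we proved for almost every time holds at every peak. Thus, for a given $x>0$, a.s.\ every peak $b$ has the following properties. The set $\cE_b$ is locally finite and does not contain $x$. Its least element is $a_b>0$, because $h_0=0$ by \eqref{eq:h0}. Exactly one point of $\cS\cap[0,b)$ maximises $M_x$ over $[0,b]$.

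For $x\ge0$ define a measure on locally finite sets by
\[
m_x(\psi)=\E\sum_{b:\ a_b>x}\psi(\cE_b)\,\one\{1\le b<e\}.
\]
We use the following form of the mass transport principle. Attach to each peak a weight $\psi_b\ge0$ that is unchanged by rescaling the clocks, and a number $t_b>0$ that scales like time. Then
\begin{equation}\label{eq:mtp}
\E\sum_b\psi_b\,\one\{1\le b<e\}=\E\sum_b\psi_b\,\one\{1\le t_b<e\}.
\end{equation}
To see this, split the left-hand side according to the integer $k$ with $e^k\le t_b<e^{k+1}$, rescale time by $e^{-k}$ in the $k$th term, and sum again.

\emph{Step 1: total mass.} Let $x>0$. Apply \eqref{eq:mtp} with $t_b=w_b$, and then \eqref{eq:comp}, \eqref{eq:B} and \eqref{eq:nu}:
\[
m_x(1)=\E\int_1^e\!\int\frac{t^{\alpha-1}}{\Gamma(\alpha)}\,\nu(t\Theta+w)\,dt\,dw=\E\Theta^{-\alpha}\int_1^e\frac{c_\alpha}w\,dw=c_\alpha\,\E\Theta^{-\alpha}.
\]
Since $\cot\pi\delta(x)=(x+\cos\pi\alpha)/\sin\pi\alpha$, we have
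\[
\frac{\sin\pi(\alpha+\delta(x))}{\sin\pi\delta(x)}=x+2\cos\pi\alpha .
\]
This is positive exactly when $\alpha+\delta(x)<1$. So Theorem~\ref{A:stable} gives
\begin{equation}\label{eq:mass}
m_x(1)=\frac{c_\alpha}{x+2\cos\pi\alpha}\quad\text{if }x+2\cos\pi\alpha>0,\qquad m_x(1)=\infty\quad\text{otherwise}.
\end{equation}
By monotone convergence \eqref{eq:mass} also holds for $x=0$. For $x\ge x_0$ let $\bar m_x=m_x/m_x(1)$.

\emph{Step 2: consistency.} Fix $x>x_0$. We claim that if $\Xi$ has law $\bar m_{x_0}$, then $\Xi\cap(x,\infty)$ has law $\bar m_x$.

Let $b$ be a peak, and let $g\in\cS$ maximise $M_x$ over $[0,b]$. If $g\ne g_b$, the service gap of $g$ ends before $b$. Then $\Delta(g)>O(g)$, since otherwise $M_x$ would exceed $M_x(g)$ just after that gap. So in all cases $g=g_{b'}$ for a peak $b'\le b$ with $a_{b'}>x$. Call $b'$ the \emph{parent} of $b$. A peak $b'$ with $a_{b'}>x$ is the parent of exactly those peaks $b\ge b'$ for which $M_x\le M_x(b')$ on $[b',b]$.

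For $z\ge x$ we have $I_z(b)=I_z(b')$. So $q_b-q_{b'}$ is affine on $[x,\infty)$, and
\begin{equation}\label{eq:inherit}
\cE_b\cap(x,\infty)=\cE_{b'}.
\end{equation}
For $z\le x$ we have $q_{b'}(z)=0$, so $q_b(z)$ depends only on the increments of the clocks after $b'$. Hence the number of children of $b'$ with level above $x_0$, counting $b'$ itself, is a scale-invariant function of these increments. Given the past and $w_{b'}=w$, the increments have law $\P_w$ by Lemma~\ref{lem:gaps}(3). By scaling, the conditional mean number of these children is a constant $c$ that does not depend on $w$. Now \eqref{eq:mtp} with $t_b=b'$ and \eqref{eq:inherit} give
\[
m_{x_0}\big(\psi(\,\cdot\cap(x,\infty))\big)=c\,m_x(\psi),\qquad\psi\ge0 .
\]
Taking $\psi=1$ identifies $c$ and proves the claim.

\emph{Step 3: void probabilities.} For $x_0\le x<x'$, the measure $m_{x'}$ is the restriction of $m_x$ to the sets with no point in $(x,x']$. So under $\bar m_x$ this event has probability
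\[
\frac{m_{x'}(1)}{m_x(1)}=\exp\Big(-\int_x^{x'}\frac{dz}{z+2\cos\pi\alpha}\Big),
\]
and the conditional law given this event is $\bar m_{x'}$. Alternate this observation with Step~2, which is valid with any larger number in place of $x_0$. We find that $\bar m_{x_0}$ has the void probabilities of the stated Poisson process on every finite union of intervals. By Theorem~\ref{A:poisson}, it is the law of that process.

\emph{Step 4: averaging.} Rescaling time by $e^{-1}$ acts on the Poisson processes of jumps of $L$ and $\tL$ by $(\ell,\Delta)\mapsto(e^{-\alpha}\ell,e^{-1}\Delta)$. This map preserves the intensity, and its high iterates move any compact subset of $(0,\infty)^2$ off itself. So the action is mixing. The sums of $\psi(\cE_b)$ over peaks $b\in[e^k,e^{k+1})$ with $a_b>x_0$ therefore form a stationary ergodic sequence. It is integrable, with mean $m_{x_0}(\psi)$. Birkhoff's theorem, applied to $\psi$ and to the constant $1$, completes the proof.
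\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Let $g_0$ be the left endpoint of the service gap containing $t$. Let $x$ be the least integer with $x\ge2$ and $q_{g_0}(x)>0$. The point of $\cS$ that maximises $M_x$ over $[0,t]$ is then not $g_0$. As in Step~2 above, it equals $g_b$ for a peak $b<t$ with $a_b>x$, and $\cE_t\cap(x,\infty)=\cE_b$. So $\cE_t$ and $\cE_b$ differ by finitely many points.

If $m_2(A)=0$, then by scaling a.s.\ no peak of level above $2$ has its set of edges in $A$. So the law of $\cE_b$ is absolutely continuous with respect to $\bar m_2$. The latter is the law of a Poisson process whose mean number of points up to $z$ is $\log z+O(1)$, and both limit theorems hold for it. The almost sure statement passes to $\cE_b$ directly. For the central limit theorem, approximate the density in $L^1$ by a function of the points in a bounded interval. These points are independent of the others and do not affect the limit.
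\end{proof}

\section{Example: finitely many classes}\label{sec:example}

Let $F$ have atoms $p_1,\dots,p_K>0$ at the prices $1,\dots,K$, where $K\ge2$. Put $P_0=0$ and $P_i=p_1+\dots+p_i$. This is the multiclass queue of \cite{GSV} with $\alpha=\beta<1$. Divide the queue length of class $i$ at time $u$ by $p_i(\lambda u)^\alpha$. By Proposition~\ref{prop:conv}, the resulting vector converges in law to $(d_1,\dots,d_K)$, where
\[
d_i=\frac{q_1(\rho P_i)-q_1(\rho P_{i-1})}{\rho\,p_i}
\]
is the average depth over $(\rho P_{i-1},\rho P_i)$.

At most $\cN_1(\rho)$ of these intervals contain an edge, and on the others the depth takes one of $\cN_1(\rho)+1$ values. So the non-decreasing sequence $d_1,\dots,d_K$ takes at most $2\cN_1(\rho)+1$ distinct values. By Theorem~\ref{thm:stairs}, every exponential moment of the number of distinct values is bounded, uniformly in $K$ and in $p_1,\dots,p_K$.

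All the $d_i$ are equal exactly when there is no edge in $(0,\rho)$. This has probability $\pi_1(\rho)>0$, given by \eqref{eq:pi1}, whatever the number and the sizes of the classes. On this event the limiting class lengths are proportional to the arrival probabilities, as if the server had ignored the priorities.

\appendix
\section{Auxiliary results}\label{app}

\begin{theorem}[Wiener--Hopf factorisation; {\cite[Section 45]{Sato}, \cite[Chapter VI]{Bertoin}}]\label{A:wh}
Let $X$ be a L\'evy process that is not compound Poisson, let $\zeta$ be an independent exponential time, and let $\underline X=\inf_{\ell\le\zeta}X(\ell)$. Then $\underline X$ and $X(\zeta)-\underline X$ are independent. Their laws are the only pair of driftless infinitely divisible laws on $(-\infty,0]$ and $[0,\infty)$ whose convolution is the law of $X(\zeta)$.
\end{theorem}

\begin{theorem}[Stable first passage; {\cite[Chapter VIII]{Bertoin}, \cite[Chapter 3]{KP}}]\label{A:stable}
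Let $0<\delta<\alpha<1$ and $c>0$. Let $X$ be the L\'evy process with $-\log\E e^{i\theta X(1)}=c\,\theta^\alpha e^{i\pi(\delta-\alpha/2)}$ for $\theta>0$. For $w>0$, its first passage time $\tau$ below $-w$ is a.s.\ finite, and $X(\tau-)>-w>X(\tau)$ a.s. The variable $\Theta=-(w+X(\tau))/w$ has density $\pi^{-1}\sin(\pi\delta)\,t^{-\delta}(1+t)^{-1}$ on $(0,\infty)$. In particular, $\E\Theta^{-\theta}=\sin(\pi\delta)/\sin\pi(\delta+\theta)$ for $0\le\theta<1-\delta$, and $\E\Theta^{-\theta}=\infty$ for $\theta\ge1-\delta$.
\end{theorem}

\begin{theorem}[Complete Bernstein functions; {\cite[Chapters 6 and 7]{SSV}}]\label{A:cbf}
Let $\eta:(0,\infty)\to[0,1]$ be measurable with $\int_0^1\eta(r)\,dr/r<\infty$, and let $\kappa(p)=\exp\int(r^{-1}-(r+p)^{-1})\eta(r)\,dr$. Then
\[
\kappa(p)=1+c_+p+\int\frac{p\,n^+(dy)}{y(y+p)},\qquad\frac1{\kappa(p)}=c_-+\int\frac{n^-(dr)}{r+p},
\]
where $c_\pm\ge0$, and $n^\pm$ is the vague limit on $(0,\infty)$ of $\pm\pi^{-1}\operatorname{Im}\big(\kappa(-r+i\eps)^{\pm1}\big)\,dr$ as $\eps\downarrow0$.
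\end{theorem}

\begin{theorem}[Mecke and R\'enyi; {\cite[Chapter 4]{LP}, \cite{Renyi}}]\label{A:poisson}
If $\Xi$ is a Poisson process with diffuse $\sigma$-finite intensity $\Lambda$, then
\[
\E\sum_{z\in\Xi}f(z,\Xi)=\int\E f(z,\Xi\cup\{z\})\,\Lambda(dz)
\]
for measurable $f\ge0$, the integral being over the whole state space. Let $\Lambda$ be a diffuse locally finite measure on an interval. A locally finite random subset of that interval which misses each finite union $U$ of bounded intervals with probability $e^{-\Lambda(U)}$ is a Poisson process of intensity $\Lambda$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AC} G.~Ascione and L.~Caputo. Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521, 2026.

\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{BGS} J.~Butt, N.~Georgiou, and E.~Scalas. Queuing models with Mittag-Leffler inter-event times. \emph{Fract. Calc. Appl. Anal.} \textbf{26} (2023), 1465--1503.

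\bibitem{FS} M.~Formentin and J.~M. Swart. The limiting shape of a full mailbox. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{13} (2016), 1151--1164.

\bibitem{GSV} N.~Georgiou, E.~Scalas, and V.~Vysotsky. A restless time-fractional multiclass queue. arXiv:2510.18461, 2025.

\bibitem{Groeneboom} P.~Groeneboom. The concave majorant of Brownian motion. \emph{Ann. Probab.} \textbf{11} (1983), 1016--1027.

\bibitem{Kemperman} J.~H.~B. Kemperman. The oscillating random walk. \emph{Stochastic Process. Appl.} \textbf{2} (1974), 1--29.

\bibitem{Kw} M.~Kwa\'snicki. Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electron. J. Probab.} \textbf{24} (2019). arXiv:1811.06617.

\bibitem{KP} A.~E. Kyprianou and J.~C. Pardo. \emph{Stable L\'evy Processes via Lamperti-Type Representations}. Cambridge University Press, 2022.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

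\bibitem{MNV} M.~M. Meerschaert, E.~Nane, and P.~Vellaisamy. The fractional Poisson process and the inverse stable subordinator. \emph{Electron. J. Probab.} \textbf{16} (2011), 1600--1620.

\bibitem{MPW} M.~V. Menshikov, D.~Petritis, and A.~R. Wade. Heavy-tailed random walks on complexes of half-lines. \emph{J. Theoret. Probab.} \textbf{31} (2018), 1819--1859.

\bibitem{PU} J.~Pitman and G.~Uribe Bravo. The convex minorant of a L\'evy process. \emph{Ann. Probab.} \textbf{40} (2012), 1636--1674.

\bibitem{Renyi} A.~R\'enyi. Remarks on the Poisson process. \emph{Studia Sci. Math. Hungar.} \textbf{2} (1967), 119--123.

\bibitem{Rogers} L.~C.~G. Rogers. Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.} \textbf{47} (1983), 177--191.

\bibitem{RF} B.~A. Rogozin and S.~G. Foss. Recurrency of an oscillating random walk. \emph{Theory Probab. Appl.} \textbf{23} (1978), 155--162.

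\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v cek. \emph{Bernstein Functions}, 2nd ed. De Gruyter, 2012.

\end{thebibliography}

\end{document}
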